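# Projection pursuit density estimation without smoothness: minimax Wasserstein rates for almost all directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, in the 1-Wasserstein distance, of a density on $\mathbf R^d$, $d\ge2$, equal to the standard normal density multiplied by $k$ bounded ridge functions. No smoothness is assumed, and $d$, $k$ and the bound are fixed. For almost every choice of the directions, the minimax risk is $n^{-\alpha+o(1)}$, where $\alpha=1/2$ if $k\le d$, $\alpha=(d^2-d+2)/(2d^2)$ if $k=d+1$, and $\alpha=(d+1)/(4d-2)$ if $k\ge d^2-d+2$. For the remaining $k$ the risk lies between the last two rates. We also find the exponent for factors depending on $m<d$ indices, for almost all index spaces, when $m\ge4$ or $k\ge d(d-m)+2$. All these exponents are attained by one aggregate, which depends on the bound but not on $k$, $m$ or the directions.

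*AMS subject classifications:* 62G07, 62C20, 11J83

*Key words and phrases:* projection pursuit, aggregation, dimension reduction, Wasserstein distance, Diophantine approximation

## 1 Introduction

Projection pursuit (Friedman, Stuetzle and Schroeder (1984), Huber (1985)) describes a multivariate density as a product of low-dimensional corrections to the standard normal density $\phi$:
$$p(x)=\phi(x)\prod_{j=1}^k g_j(B_j^Tx),\qquad x\in\mathbf R^d. \tag{1}$$
Here the $B_j$ are $d\times m$ matrices, with $m=1$ in the classical model. The dimension reduction principle of Stone (1985) suggests that $p$ should be no harder to estimate than a density of $m$ variables.

Samarov and Tsybakov (2007) confirmed this for one twice differentiable factor. They used aggregation to adapt to the unknown $m$ and $B_1$. For products of smooth univariate factors along a basis, see Samarov and Tsybakov (2004) and Lepski and Rebelles (2020). Vandermeulen, Tai and Aragam (2024) treat positive Lipschitz densities that factor over groups of coordinates, and Wang, Huang, Gong and Zhang (2025) obtain rates for projection pursuit estimation of density ratios.

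We ask how much dimension reduction comes from the form (1) alone. The question is natural in the biased sampling interpretation pointed out by Samarov and Tsybakov (2007). A normal vector is recorded only if it passes $k$ selection rules, and there is no reason for these rules to be smooth. So we assume only that the $g_j$ are bounded. Uniformly consistent estimation in $L_2$ is then impossible, and we use the Wasserstein distance
$$W(\mu,\mu')=\sup\Big\{\int\varphi\,d(\mu-\mu'):\ \varphi\text{ is 1-Lipschitz}\Big\}.$$

Without structure, the optimal rate for $W$ is $n^{-1/2}$ in dimension one and $n^{-1/d}$ for $d\ge3$ (Fournier and Guillin (2015), Niles-Weed and Berthet (2022)). Niles-Weed and Rigollet (2022) obtain $m$-dimensional rates for the distance between two laws that differ on a single $m$-dimensional subspace. The closest work with several factors is that of Bartl and Eckstein (2025) on graphical models. They obtain low-dimensional rates for Lipschitz transition kernels, and they show that for many graphs the rate remains $n^{-1/d}$ when the kernels are unrestricted. We know of no earlier improvement on $n^{-1/d}$ for (1) with merely bounded factors whose index spaces span $\mathbf R^d$.

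We prove that, for fixed $d$, $k$ and bound, and for Lebesgue-almost all directions, the minimax risk in the classical model is $n^{-\alpha+o(1)}$ with the following exponents.

| number of factors | $\alpha$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|
| $k\le d$ | $1/2$ | 1/2 | 1/2 | 1/2 |
| $k=d+1$ | $(d^2-d+2)/(2d^2)$ | 4/9 | 7/16 | 23/50 |
| $k\ge d^2-d+2$ | $(d+1)/(4d-2)$ | 2/5 | 5/14 | 11/38 |

For the other values of $k$ we only locate the risk between the last two rates. Thus, for almost all directions, a rate faster than $n^{-1/4}$ is available in every dimension and for any number of factors. On the other hand, for $d\ge3$ the one-dimensional exponent holds if and only if $k\le d$. For $m$-index factors and almost all index spaces, the $m$-dimensional exponent holds for every $k$ when $m\ge4$. It fails for $m=2,3$ when $d>m$ and $k\ge d(d-m)+2$. These results are not claimed to be uniform in the directions.

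The proofs use several known ideas. The aggregate of Section 2 applies the selection rule of Samarov and Tsybakov (2007) at every resolution, with weights as in Barron, Birgé and Massart (1999) and a multiscale bound on $W$ as in Niles-Weed and Berthet (2022). In Section 3 we combine Maurey's sampling argument (Pisier (1981)) with finite sets all of whose $k$ projections are small. Such sets appear in Konyagin and Łaba (2006) and, together with metric Diophantine approximation, in real interference alignment (Motahari et al. (2014)). The lower bounds of Section 4 hide information at very fine scales, as in Shah and Peters (2020). Our factors need not share any variable in which to hide it, and we overcome this with an identity between bracket polynomials (see Bergelson and Leibman (2007) for these functions).

## 2 An aggregation theorem for the Wasserstein risk

Fix $d\ge2$ and $L>1$, and let $\mathcal D$ be the set of probability densities $p\le L\phi$ on $\mathbf R^d$. Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with density $p\in\mathcal D$. Throughout, $C$ and $c$ are positive constants that may change from line to line. They never depend on $n$, on $p$ within the class considered, or on the parameters $h,\varepsilon,N$ below.

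Write $\|\cdot\|$ for the $L_2$ norm, and put
$$\gamma_h(x)=h^{-d}\phi(x/h),\qquad \|\mu\|_h=\|\mu*\gamma_h\|,\qquad \mathcal H=\{1,\tfrac12,\tfrac14,\dots\}\cap[1/n,1].$$

We are given candidates $p_1,\dots,p_M\in\mathcal D$ and weights $w_l$ with $\sum_le^{-w_l}\le1$. For each $h\in\mathcal H$, let $l(h)$ minimize
$$\|p_l\|_h^2-\frac2n\sum_{i=1}^n(p_l*\gamma_h*\gamma_h)(X_i)+\frac{16Lw_l}{n}.$$
The aggregate $\tilde p$ is a density $q\in\mathcal D$ that minimizes $\sum_{h\in\mathcal H}h\|q-p_{l(h)}\|_h$ to within $1/n$. We choose it as a function of the indices $l(h)$, so it is measurable.

**Theorem 1** *There is a constant $C$, depending only on $d$ and $L$, such that for all $p\in\mathcal D$,*
$$\mathbf E\,W(\tilde p,p)\le C(\log n)^{(d+2)/4}\bigg[\frac1n+\sum_{h\in\mathcal H}h\min_l\Big(\|p_l-p\|_h+\sqrt{w_l/n}\Big)\bigg]. \tag{2}$$

**Proof.** Fix $h$ and an index $l_0$. Put $u_l=(p_l-p_{l_0})*\gamma_h*\gamma_h$ and $Z_l=n^{-1}\sum_iu_l(X_i)-\int u_lp$. We have $|u_l|\le L$ and $\int u_l^2p\le L\|p_l-p_{l_0}\|_h^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
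$$\mathbf E\exp\Big\{\frac n{8L}\Big(Z_l-\frac18\|p_l-p_{l_0}\|_h^2\Big)\Big\}\le1 .$$
Multiplying by $e^{-w_l}$, summing over $l$ and using Jensen's inequality, we get
$$\mathbf E\max_l\Big(Z_l-\tfrac18\|p_l-p_{l_0}\|_h^2-8Lw_l/n\Big)\le0 .$$
The definition of $l(h)$ gives
$$\|p_{l(h)}-p\|_h^2\le\|p_{l_0}-p\|_h^2+\frac{16L(w_{l_0}-w_{l(h)})}n+2Z_{l(h)} .$$
Also $\frac14\|p_l-p_{l_0}\|_h^2\le\frac12\|p_l-p\|_h^2+\frac12\|p_{l_0}-p\|_h^2$. Therefore
$$\mathbf E\|p_{l(h)}-p\|_h^2\le3\|p_{l_0}-p\|_h^2+32Lw_{l_0}/n. \tag{3}$$

Let $f=\tilde p-p$. Since $p\in\mathcal D$, the definition of $\tilde p$ gives
$$\sum_hh\|f\|_h\le2\sum_hh\|p_{l(h)}-p\|_h+1/n. \tag{4}$$
Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$, and let $h_0=\min\mathcal H<2/n$. As $\gamma_{2h}=\gamma_h*\gamma_{\sqrt3h}$,
$$\int\varphi f=\int(\varphi-\varphi*\gamma_{h_0})f+\sum_{h<1}\int(\varphi-\varphi*\gamma_{\sqrt3h})(f*\gamma_h)+\int\varphi\,(f*\gamma_1).$$
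Since $|\varphi-\varphi*\gamma_h|\le\sqrt d\,h$, it follows that
$$W(\tilde p,p)\le \frac Cn+C\sum_hh\int(1+|x|)\,|f*\gamma_h|(x)\,dx .$$
On the ball $|x|\le3\sqrt{\log n}$, the Cauchy–Schwarz inequality bounds the last integral by $C(\log n)^{(d+2)/4}\|f\|_h$. Outside the ball, $|f*\gamma_h|\le Le^{-|x|^2/4}$ bounds it by $C/n$. Now (3) and (4) give (2). ∎

**Remark 1.** The minimum in (2) stands inside the sum. The aggregate can therefore follow a complex candidate at one resolution and a simple one at another.

## 3 Application to the projection pursuit model

Let $1\le m<d$ and $\mathbf B=(B_1,\dots,B_k)$. Denote by $\mathcal P(\mathbf B)$ the set of probability densities (1) with Borel factors $g_j\ge0$ such that $\prod_j\sup g_j\le L$. After rescaling the factors we may write $p=L\phi\prod_jg_j(B_j^T\cdot)$ with $0\le g_j\le1$. We consider two kinds of systems $\mathbf B$.

**Assumption 1.** *We have $m=1$ and $k\le d+1$, and any $\min(k,d)$ of the vectors $B_j$ are linearly independent.*

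Under this assumption there is an invertible matrix $A$ such that every $p\in\mathcal P(\mathbf B)$ has the form
$$p(x)=\phi(x)G(Ax),\qquad G(u)=L\,g_0(u_1+\dots+u_d)\prod_{j=1}^dg_j(u_j),\qquad 0\le g_j\le1, \tag{5}$$
with $g_0\equiv1$ if $k\le d$. Let $\mathcal P^1_K$ be the set of all densities (5) for which $A$ and $A^{-1}$ have operator norm at most $K$. Let $\mathcal P^0_K$ be its subset with $g_0\equiv1$.

For general $k$ and $m$, write $x=(x',x'')\in\mathbf R^m\times\mathbf R^{d-m}$. If the upper $m\times m$ block of $B_j$ is invertible, a function of $B_j^Tx$ is a function of $x'+T_jx''$ for an $m\times(d-m)$ matrix $T_j$ determined by $B_j$. Let $y\in\mathbf R^t$, $t=km(d-m)$, list the entries of all the $T_j$. For a multi-index $\nu$, let $y^\nu$ be the corresponding monomial.

**Assumption 2.** *The upper blocks of the $B_j$ are invertible, and for each integer $r\ge2$ there is an integer $K\ge1$ such that, with $D=r^t$,*
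$$|y|_\infty\le K,\qquad\Big|\sum_{\nu\in\{0,\dots,r-1\}^t}q_\nu y^\nu\Big|\ge K^{-1}|q|_\infty^{-D}\quad\text{for all }q\in\mathbf Z^D\setminus\{0\}. \tag{6}$$

Let $\mathcal Q(k,m,r,K)$ be the union of the sets $\mathcal P(\mathbf B)$ over all systems satisfying (6) with the given $r$ and $K$.

**Remark 2.** Assumption 2 holds for almost every $\mathbf B$. Kleinbock and Margulis (1998, Theorem A) prove the following. Let $f_1,\dots,f_s$ be real analytic on $\mathbf R^t$ and, together with 1, linearly independent. Then, for almost every $y$ and every $\delta>0$, only finitely many $q\in\mathbf Z^s$ satisfy $\operatorname{dist}(\sum_iq_if_i(y),\mathbf Z)\le|q|_\infty^{-s-\delta}$. Apply this to the $s=D-1$ nonconstant monomials with $\delta=1$. No nonzero $q$ gives distance zero, since all its multiples would then be solutions. Hence (6) holds for some $K$. By Fubini's theorem, a null set of $y$ corresponds to a null set of $\mathbf B$.

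For $\mathcal P\subset\mathcal D$, let $\mathcal E(\mathcal P,h,\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net of $\mathcal P$, contained in $\mathcal P$, for the norm $\|\cdot\|_h$. It is finite, because the functions $p*\gamma_h$ are equicontinuous and have a common Gaussian envelope. To bound it, it suffices to construct an $\varepsilon/2$-net with arbitrary centers.

The case $k=d+1$ rests on the following lemma. For $s\in\{0,\dots,N-1\}^d$ we put $s_0=s_1+\dots+s_d$. Arrays indexed by $s$ are given the root mean square norm.

**Lemma 1** *Let $N\ge2$, $0<\varepsilon\le1$ and $b=\log(2N/\varepsilon)$. The set of complex arrays*
$$F(s)=\sum_{\xi\in\mathbf Z}\prod_{j=0}^dA_j(s_j,\xi),\qquad\text{where }\sum_\xi|A_j(s_j,\xi)|^2\le1\text{ for all }j,s_j,$$
*can be covered by $\exp(CN\varepsilon^{-2/d}b^{d+2})$ balls of radius $C\varepsilon b^{d+1}$, with $C$ depending only on $d$.*

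**Proof.** Set to zero all entries $A_j(s_j,\xi)$ of modulus at most $\varepsilon$. By the Cauchy–Schwarz inequality applied to two of the other factors, this changes each $F(s)$ by at most $(d+1)\varepsilon$. At most $2dN\varepsilon^{-2}$ values of $\xi$ still carry a nonzero entry, and we relabel them by consecutive integers.

Split each $A_j$ into $O(b)$ layers, so that the nonzero entries of a layer have modulus in $(\lambda_j/2,\lambda_j]$. This writes $F$ as a sum of $O(b^{d+1})$ arrays of the same form. It suffices to cover each of them within $C\varepsilon$ by $\exp(CN\varepsilon^{-2/d}b)$ points.

Consider one such array. Let $v(\xi)$ be the mean over $s$ of $\prod_j|A_j(s_j,\xi)|^2$, and discard the $\xi$ with $v(\xi)=0$. Put
$$w_j(\xi)=N^{-1}\#\{s_j:A_j(s_j,\xi)\ne0\},\qquad w=\max_jw_j,\qquad z=\max_j\lambda_j^2w_j .$$
Then $w\le d$ and $\sum_\xi z(\xi)\le4d(d+1)$. Any $d$ of the numbers $s_0,\dots,s_d$ determine $s$. Ignoring the support condition with the largest $w_j$, we therefore obtain
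$$v\le w^{-1}\prod_{j=0}^d\lambda_j^2w_j\le z^{d+1}/w .$$
Let $\Gamma=\varepsilon^{-(d+1)/d}$ and $\pi=\min(1,\Gamma\sqrt{v/w})$. Since $\min(1,x)\le x^{2/(d+1)}$,
$$\sum_\xi\pi w\le\sum_\xi\min\big(d,\Gamma z^{(d+1)/2}\big)\le d\,\Gamma^{2/(d+1)}\sum_\xi z\le C\varepsilon^{-2/d}.$$

Keep the terms independently with probabilities $\pi(\xi)$, and divide each kept term by $\pi(\xi)$. The expected squared error is at most
$$\sum_{\xi:\,\pi<1}\frac v\pi=\Gamma^{-2}\sum_{\xi:\,\pi<1}\pi w\le C\varepsilon^2 .$$
The expected number of nonzero entries in the kept terms is at most $(d+1)N\sum_\xi\pi w\le CN\varepsilon^{-2/d}$. By Markov's inequality, some realization satisfies both bounds with tripled constants.

Finally, $v\ge N^{-d}\varepsilon^{2d+2}$, so $1/\pi\le(2N/\varepsilon)^C$. Rounding the kept entries and the multipliers $1/\pi$ to a sufficiently high fixed power of $\varepsilon/(2N)$ adds an error of at most $\varepsilon$. Each rounded number, together with its position, is described by $Cb$ bits. ∎

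**Proposition 1** *Let $K\ge1$ and $0<\eta<1$. For all large $n$ and all $h,\varepsilon\in[1/n,1]$,*
$$\mathcal E(\mathcal D,h,\varepsilon)\le n^\eta h^{-d},\qquad\mathcal E(\mathcal P_K^0,h,\varepsilon)\le n^\eta h^{-1},\qquad\mathcal E(\mathcal P_K^1,h,\varepsilon)\le n^\eta h^{-1}\varepsilon^{-2/d}.$$

**Proof.** In all three cases $p=\phi\cdot(G\circ A)$ with $0\le G\le L$, where $A$ is the identity in the first case. Let $\eta'=\eta/(2d)$, $N=\lceil n^{\eta'}/h\rceil$ and $r=\lceil3/\eta'\rceil$. Divide $U=[-\log n,\log n]^d$ into $N^d$ equal cubes. Let $\Pi$ be the orthogonal projection in $L_2(U)$ onto the functions that, on each cube, are polynomials of degree less than $r$ in each variable. We extend $\Pi G$ by zero.

We first show that, for large $n$,
$$\|p-\phi\cdot(\Pi G\circ A)\|_h\le n^{-2}. \tag{7}$$
The region $Ax\notin U$ contributes less than any power of $1/n$. For the rest we argue by duality. If $\|f\|\le1$, the derivatives of order $r$ of $\chi=(\phi\cdot(f*\gamma_h))\circ A^{-1}$ have $L_2$ norm at most $Ch^{-r}$. The Bramble–Hilbert inequality (Brenner and Scott (2008), Chapter 4) bounds $\|\chi-\Pi\chi\|_{L_2(U)}$ by a constant times these norms times the $r$th power of the side of a cube. Hence
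$$\Big|\int_U\chi\,(G-\Pi G)\Big|=\Big|\int_U(\chi-\Pi\chi)\,G\Big|\le C\Big(\frac{\log n}{Nh}\Big)^r(\log n)^{d/2}=o(n^{-2}),$$
which proves (7).

Next, $\|\phi\cdot(F\circ A)\|_h\le C\|F\|$ for every $F$, and
$$(\phi\cdot(\Pi G\circ A))*\gamma_h=\frac1{|\det A|}\int_U\Pi G(u)\,\phi(A^{-1}u)\,\gamma_h(\cdot-A^{-1}u)\,du .$$
As an element of $L_2$, this is $n^C$-Lipschitz in $A$. So discretizing $A$ adds only $C\log n$ to the entropy. It remains to cover the functions $\Pi G$ within $c\varepsilon$ in $L_2$.

For $\mathcal D$, they lie in a ball of radius $L(2\log n)^{d/2}$ in a space of dimension $(rN)^d$. This gives entropy at most $CN^d\log n$.

For $\mathcal P^0_K$, they are tensor products of $d$ vectors of dimension $rN$ and norm at most $C\sqrt{\log n}$. This gives $CN\log n$.

For $\mathcal P^1_K$, use the tensor Legendre basis on each cube. For each of the $r^d$ basis functions, the coefficients form an array
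$$F(s)=\int_{[0,1]^d}f_0(s_0,v_1+\dots+v_d)\prod_{j=1}^df_j(s_j,v_j)\,dv,\qquad|f_j|\le C .$$
The squared $L_2$ norm is $(2\log n)^d$ times the sum of the mean squares of these arrays. Expand $f_0(s_0,\cdot)$ in a Fourier series on $[0,d]$, with coefficients $A_0(s_0,\xi)$. For $j\ge1$ put $A_j(s_j,\xi)=\int_0^1f_j(s_j,v)e^{2\pi\mathrm i\xi v/d}dv$. By Bessel's inequality, $F/C$ has the form in Lemma 1. Applying that lemma with $\varepsilon/(\log n)^{2d+2}$ in place of $\varepsilon$ gives entropy at most $N\varepsilon^{-2/d}(\log n)^C$.

In each case the claim follows from $N\le2n^{\eta'}/h$. ∎

For an arbitrary number of factors we evaluate $p$ on random translates of a finite set. A cubic grid of mesh $h$ is useless here, because its projection in a generic direction has about $h^{-d}$ points. Condition (6) supplies a well separated set whose projections have little more than $h^{-m}$ points.

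**Proposition 2** *Put $\delta_r=m\{(1+1/r)^t-1\}+d/r^t$. For all large $n$ and all $h,\varepsilon\in[1/n,1]$,*
$$\mathcal E(\mathcal Q(k,m,r,K),h,\varepsilon)\le C\,h^{-m-\delta_r}\varepsilon^{-2}\log n,$$
*where $C$ depends only on $d,L,k,m,r,K$.*

**Proof.** Let $\ell=\lceil h^{-1/D}\rceil$ and
$$V=\Big\{\ell^{-1}\sum_{\nu\in\{0,\dots,r-1\}^t}q_\nu y^\nu:\ q_\nu\in\{0,\dots,\ell-1\}\Big\}.$$
By (6), $V$ consists of $\ell^D$ points of $[-C,C]$ at mutual distances at least $\sigma=K^{-1}\ell^{-D-1}\le h$. For $s\in\mathbf R^d$ define the discrete measure
$$\mu_s=\frac1{\ell^{Dd}\,\gamma_{\sqrt2}(s)}\sum_{z\in V^d}p(z+s)\,\delta_{z+s}.$$
If $s$ is random with density $\gamma_{\sqrt2}$, the mean of $\mu_s$ is the measure with density $p$.

Since $V$ is bounded, $p(z+s)/\gamma_{\sqrt2}(s)\le C$. Separation gives $\sum_{z\in V^d}\gamma_h(x-z)\le C\sigma^{-d}$ for all $x$. Thus $\mu_s*\gamma_h$ has integral at most $C$ and supremum at most $C\ell^{-Dd}\sigma^{-d}\le C\ell^d$. Consequently
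$$\|\mu_s\|_h^2\le C\ell^d .$$
Replace $\mu_s$ by zero when $|s|>n$. This changes its mean by $o(1/n)$ in $\|\cdot\|_h$. An average of $J$ independent copies has variance at most $C\ell^d/J$ in this Hilbert norm. So, for $J=\lceil C\ell^d\varepsilon^{-2}\rceil$, some such average lies within $\varepsilon/4$ of $p$.

It remains to cover the possible measures $\mu_s$. For $z\in V^d$, each coordinate of $z'+T_jz''$ has the form
$$\ell^{-1}\sum_{\nu\in\{0,\dots,r\}^t}q'_\nu y^\nu,\qquad q'_\nu\in\{0,\dots,d\ell-1\}.$$
The integers $q'_\nu$ are determined by the integer coefficients of $z$ and do not depend on $y$. Hence $\mu_s$ is a fixed function of $y$, of $s$, and of a table of at most
$$k(d\ell)^{m(r+1)^t}\le Ch^{-m(1+1/r)^t}$$
values of the factors $g_j$, all in $[0,1]$.

Regard the table entries as free parameters. We have $\|\delta_x\|_h\le Ch^{-d/2}$ and $\|\delta_x-\delta_{\tilde x}\|_h\le Ch^{-d/2-1}|x-\tilde x|$. So $\mu_s$ is $n^C$-Lipschitz in all its parameters on the set $|y|_\infty\le K$, $|s|\le n$. The measures $\mu_s$ therefore have an $\varepsilon/4$-net of logarithmic size $Ch^{-m(1+1/r)^t}\log n$. Averages of $J$ points of this net form an $\varepsilon/2$-net of the class, and $J\le Ch^{-d/D}\varepsilon^{-2}$. ∎

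We now specify the candidates. Enumerate, once and for all, the classes $\{\phi\}$, $\mathcal D$, $\mathcal P^0_K$, $\mathcal P^1_K$ and $\mathcal Q(k,m,r,K)$ with integer parameters. For each nonempty class $\mathcal P$ among the first $n$, and for all $h,\varepsilon\in\mathcal H$, include the elements of a smallest $\varepsilon$-net with weight $\mathcal E(\mathcal P,h,\varepsilon)+3\log n$. Since $|\mathcal H|\le n$, we have $\sum_le^{-w_l}\le1$. The resulting aggregate $\tilde p$ depends only on the data and on $n,d,L$. Put
$$\alpha_*=\frac{d^2-d+2}{2d^2},\qquad\alpha_m=\min\Big\{\frac1m,\ \frac{d-m+2}{4d-2m}\Big\}.$$
The minimum equals $1/m$ exactly when $m\ge4$.

**Theorem 2** *For every $\eta>0$ and every fixed $\mathbf B$,*
$$\sup_{p\in\mathcal P(\mathbf B)}\mathbf E\,W(\tilde p,p)=O(n^{-\alpha+\eta})$$
*holds in each of the following cases:*

*(i) $\alpha=1/2$, under Assumption 1 with $k\le d$;*

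*(ii) $\alpha=\alpha_*$, under Assumption 1 with $k=d+1$;*

*(iii) $\alpha=\alpha_m$, under Assumption 2 with any $k$.*

**Proof.** We may take $\eta<1$. Suppose that $\mathcal P(\mathbf B)$ is contained in a listed class whose entropy is at most $n^\eta h^{-a}\varepsilon^{-b}$ for large $n$. If $(nh^a)^{-1/(2+b)}\le1$, choose $\varepsilon\in\mathcal H$ within a factor 2 of this number. Otherwise use the candidate $\phi$. In both cases the term with index $h$ in (2) is at most
$$Cn^{\eta/2}\,h\min\{1,(nh^a)^{-1/(2+b)}\}. \tag{8}$$
The class $\mathcal D$ always allows $(a,b)=(d,0)$. This gives the bound $Cn^{\eta/2}h(nh^d)^{-1/2}$, which is nonincreasing in $h$.

(i) Take $(a,b)=(1,0)$. Then (8) is at most $Cn^{\eta/2-1/2}$.

(ii) Take $(a,b)=(1,2/d)$, for which (8) is nondecreasing in $h$. Use this bound for $h\le n^{-1/d^2}$ and the bound from $\mathcal D$ for larger $h$. At $h=n^{-1/d^2}$ both equal $Cn^{\eta/2-\alpha_*}$.

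(iii) Choose $r$ with $\delta_r<\eta$. Proposition 2 allows $(a,b)=(m,2)$. If $m\ge4$, then (8) is largest at $h=n^{-1/m}$, where it equals $Cn^{\eta/2-1/m}$. If $m\le3$, it is nondecreasing in $h$. It meets the bound from $\mathcal D$ at $h=n^{-1/(2d-m)}$, where both equal $Cn^{\eta/2-\alpha_m}$.

Since (2) has $O(\log n)$ terms, the theorem follows. ∎

## 4 Optimality of the rates

Let
$$R_n(\mathbf B)=\inf_{\hat\mu}\sup_{p\in\mathcal P(\mathbf B)}\mathbf E\,W(\hat\mu,p),$$
where $\hat\mu$ ranges over all estimators with values in the probability measures with a finite first moment. These estimators may depend on $\mathbf B$.

We use rapidly oscillating factors. When the frequency is unknown, the sample reveals only the non-oscillating part of their product.

**Lemma 2** *Let $\Psi_1,\dots,\Psi_J:\mathbf R^d\to[-1,1]$ be Borel functions with $\int\Psi_b\phi=0$, no two of which are nonzero at the same point. Suppose that each $\Psi_b$ is identically $1$ or identically $-1$ on an open set $O_b$, and that $\tau_b=\operatorname{dist}(\cdot,O_b^c)$ satisfies $\int\tau_b\phi\ge\beta/J$. Let $0<\varepsilon\le1/2$ and $n\varepsilon^2\le J/32$.*

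*Suppose that, for a proportion at least $15/16$ of the vectors $\omega\in\{-1,1\}^J$, there are functions $g_\Lambda$, $\Lambda>0$, such that*

*(a) $g_\Lambda(x)=\prod_jg_{j,\Lambda}(B_j^Tx)$ with Borel $g_{j,\Lambda}\ge0$ and $\prod_j\sup g_{j,\Lambda}\le\sqrt L$;*

*(b) for a finite set of nonzero vectors $\zeta$ and bounded Borel functions $c_\zeta$, none depending on $\Lambda$,*
$$g_\Lambda(x)=1+\varepsilon\sum_b\omega_b\Psi_b(x)+\sum_\zeta c_\zeta(x)e^{\mathrm i\Lambda\zeta\cdot x}.$$

*Then $R_n(\mathbf B)\ge\varepsilon\beta/16$.*

**Proof.** Put $\bar p_\omega=(1+\varepsilon\sum_b\omega_b\Psi_b)\phi$, and fix an estimator $\hat\mu$. The integral $\int\tau_b\bar p_\omega$ depends only on $\omega_b$, and its two values differ by at least $2\varepsilon\beta/J$. Let $\hat\omega_b$ be the sign whose value is nearer to $\int\tau_b\,d\hat\mu$. The sets $O_b$ are disjoint, so every sum $\sum_b\pm\tau_b$ is 1-Lipschitz. Hence
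$$W(\hat\mu,\bar p_\omega)\ge\varepsilon\beta H_\omega,\qquad H_\omega=J^{-1}\#\{b:\hat\omega_b\ne\omega_b\}. \tag{9}$$

We apply Assouad's argument (see Tsybakov (2009)). At least half of the indices $b$ satisfy $\int\Psi_b^2\phi\le2/J$. For such $b$, the laws of the sample before and after flipping $\omega_b$ have Kullback–Leibler divergence at most $16n\varepsilon^2/J\le1/2$. Their total variation distance is then at most $1/2$. If $\omega$ is uniform and the data come from $\bar p_\omega$, it follows that $\mathbf P(\hat\omega_b\ne\omega_b)\ge1/4$ for these $b$, and so $\mathbf EH_\omega\ge1/8$. Since $H_\omega\le1$, there is an $\omega$ that satisfies (a), (b) and $\mathbf E_{\bar p_\omega}H_\omega\ge1/16$. Fix it.

Let $p_\Lambda=\phi g_\Lambda/\int\phi g_\Lambda$. By the Riemann–Lebesgue lemma, $\int\phi g_\Lambda\to1$ and $p_\Lambda\to\bar p_\omega$ weakly as $\Lambda\to\infty$. Thus $p_\Lambda\in\mathcal P(\mathbf B)$ for large $\Lambda$. The common envelope $L\phi$ gives $W(p_\Lambda,\bar p_\omega)\to0$.

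Expand $\prod_{i\le n}g_\Lambda(x_i)$ using (b). Every term other than $\prod_i(\bar p_\omega/\phi)(x_i)$ carries a factor $\exp(\mathrm i\Lambda\sum_i\zeta_i\cdot x_i)$ with $(\zeta_1,\dots,\zeta_n)\ne0$. Therefore, outside finitely many hyperplanes of $\mathbf R^{nd}$,
$$\frac1T\int_T^{2T}\prod_{i=1}^np_\Lambda(x_i)\,d\Lambda\ \longrightarrow\ \prod_{i=1}^n\bar p_\omega(x_i),\qquad T\to\infty .$$
By Scheffé's lemma the convergence also holds in total variation. Now (9) and the triangle inequality give
$$\liminf_{T\to\infty}\frac1T\int_T^{2T}\mathbf E_{p_\Lambda}W(\hat\mu,p_\Lambda)\,d\Lambda\ge\varepsilon\beta\,\mathbf E_{\bar p_\omega}H_\omega\ge\varepsilon\beta/16 .\qquad∎$$

The next lemma explains the loss of the $m$-dimensional rate. It assigns local frequencies to ridge functions so that their sum lies in a prescribed $m$-dimensional space and yet identifies the position in all $d$ coordinates.

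Here is the simplest instance. Write $[w]$ for the integer nearest to $w$. If $v_1$, $v_2$ and $\vartheta v_2$ are at distance less than $1/4$ from integers, then
$$[v_1+\vartheta v_2]\binom1\vartheta-\vartheta[v_1+v_2]\binom11+\vartheta\big([v_2]-[\vartheta v_2]\big)\binom01=\Big((1-\vartheta)[v_1]+[\vartheta v_2]-\vartheta[v_2]\Big)\binom10 .$$
For irrational $\vartheta$ and given $[v_1]$, the right-hand side determines $[v_2]$.

**Lemma 3** *Let $q=d(d-m)+1$, and let the entries of $a_1,\dots,a_q\in\mathbf R^d$ be algebraically independent over $\mathbf Q$. There are functions $\lambda_j$, each a finite real linear combination of functions $w\mapsto[\vartheta w]$, and constants $c>0$, $0<\delta<1/2$, with the following property. Put*
$$\xi(v)=\sum_{j=1}^q\lambda_j(a_j\cdot v)\,a_j .$$
*For every $N\ge1$ there is a set $\mathcal S\subset\{0,\dots,N\}^d$ with $|\mathcal S|\ge cN^d$ such that $\xi$ is constant on $s+[-\delta,\delta]^d$ for each $s\in\mathcal S$, and the vectors $\xi(s)$, $s\in\mathcal S$, are distinct and lie in $\mathbf R^m\times\{0\}$.*

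**Proof.** Let $\mathbf F$ be the field generated over $\mathbf Q$ by the entries of $a_1'',\dots,a_q''\in\mathbf R^{d-m}$. Let $Y_j=(Y_{j1},\dots,Y_{jd})^T$ be vectors of indeterminates. The $q$ matrices $a_j''Y_j^T$ have $q-1$ entries each, so they are linearly dependent over $\mathbf F(Y)$. Clearing denominators, we find polynomials $F_j\in\mathbf F[Y]$, not all zero, with
$$\sum_jY_{ji}F_j\,a_j''=0,\qquad i=1,\dots,d. \tag{10}$$
More than $d$ of the $F_j$ are nonzero, because any $d$ of the vectors $Y_j$ are linearly independent over $\mathbf F(Y)$ and the entries of the $a_j''$ are nonzero.

Let $a^\nu$ be the value of the monomial $Y^\nu$ at $Y_{ji}=a_{ji}$. For a real polynomial $F=\sum_\nu f_\nu Y^\nu$ define
$$\langle F,w\rangle=\sum_\nu f_\nu\,[a^\nu w],$$
which is linear in $F$. Put $\lambda_j(w)=\langle F_j,w\rangle$ and $\kappa=1+\max_j\deg F_j$.

Partition the torus with coordinates $\{\nu:|\nu|\le\kappa\}$ into boxes of side $1/(4d)$. One box contains the points $(a^\nu w\bmod1)_\nu$ for at least $cN$ integers $w\in\{0,\dots,N\}$. Subtracting the smallest of these integers gives a set $S\subset\{0,\dots,N\}$ with $|S|\ge cN$ such that
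$$\operatorname{dist}(a^\nu w,\mathbf Z)\le\frac1{4d},\qquad w\in S,\ |\nu|\le\kappa .$$
Let $\delta=(8d\max_{|\nu|\le\kappa}|a^\nu|)^{-1}$. Take $s\in S^d$ and $v\in s+[-\delta,\delta]^d$. For $|\nu|<\kappa$, each number $a^\nu a_{ji}v_i$ is at distance less than $1/(2d)$ from $[a^\nu a_{ji}s_i]$. Hence $[a^\nu\,a_j\cdot v]=\sum_i[a^\nu a_{ji}s_i]$, that is,
$$\lambda_j(a_j\cdot v)=\sum_i\langle Y_{ji}F_j,s_i\rangle .$$
So $\xi(v)=\xi(s)$. By (10) and linearity, the last $d-m$ coordinates of $\xi(s)$ vanish.

It remains to show that the level sets of $\xi$ have uniformly bounded diameter. We can then take for $\mathcal S$ one point of $S^d$ from each level set that meets $S^d$.

The first coordinate of $\xi(v)$ is $\sum_ja_{j1}\lambda_j(a_j\cdot v)$. The $\lambda_j$ take values in $\mathbf F$, and the $a_{j1}$ are linearly independent over $\mathbf F$. Thus $\xi(v)$ determines every $\lambda_j(a_j\cdot v)$.

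If $F_j=\sum_\nu f_\nu Y^\nu\ne0$, choose a $\mathbf Q$-linear map $\tau:\mathbf F\to\mathbf Q$ that does not vanish on all the $f_\nu$. Then
$$\tau(\lambda_j(w))=\sum_\nu\tau(f_\nu)[a^\nu w]=w\sum_\nu\tau(f_\nu)a^\nu+O(1).$$
The coefficient of $w$ is nonzero by algebraic independence. So $\xi(v)$ determines $a_j\cdot v$ up to a bounded error for more than $d$ indices $j$. Any $d$ of the $a_j$ form a basis, and the claim follows. ∎

**Theorem 3** *Fix $L>1$ and $\mathbf B$. There is $c>0$ such that the following hold for all large $n$.*

*(i) If $B_1$ has rank $m$, then $R_n(\mathbf B)\ge c\,n^{-1/\max(m,2)}$.*

*(ii) If $m=1$, $k\ge d+1$, and any $d$ of $B_1,\dots,B_{d+1}$ are linearly independent, then*
$$R_n(\mathbf B)\ge c\,n^{-\alpha_*}(\log n)^{-(d+1)/2}.$$

*(iii) If $k\ge d(d-m)+2$ and the entries of $\mathbf B$ are algebraically independent over $\mathbf Q$, then*
$$R_n(\mathbf B)\ge c\,n^{-(d-m+2)/(4d-2m)}(\log n)^{-1/2}.$$

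**Proof.** Fix $0<\theta\le1/2$ with $(1+\theta)^k\le\sqrt L$. Every factor will have the form $1+\theta\operatorname{Re}G_j$ with $|G_j|\le1$, and unused factors will equal 1. This ensures (a) of Lemma 2. In each part we use fixed invertible linear coordinates $u=(u',u'')\in\mathbf R^m\times\mathbf R^{d-m}$. We need two preliminary facts.

*Balanced steps.* Given a cube in $\mathbf R^m$ and a Borel set $E\subset\mathbf R^d$, cut the cube into two open halves along its first coordinate. A balanced step is a function $\psi(u')$ that vanishes outside these halves, is constant on each, has $\sup|\psi|=1$, and satisfies $\int_E\psi(u')\phi(x)\,dx=0$. One always exists.

*Random polynomials.* Let $f_b$ be at most $n^{C}$ trigonometric polynomials, in a bounded number of variables, of degree at most $n^{C}$ and with $\sum_b|f_b|^2\le R$ everywhere. Let $\omega_b$ be independent uniform signs. For any fixed $C_1$ there is $C_2$ such that, with probability at least $1-n^{-C_1}$,
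$$\sup\Big|\sum_b\omega_bf_b\Big|\le Z,\qquad Z=C_2\sqrt{R\log n}. \tag{11}$$
This is the Salem–Zygmund bound (see Kahane (1985)). It follows from Hoeffding's inequality on a grid of polynomial size and Bernstein's bound on the derivatives. By taking $C_1$ large we can apply it to polynomially many sums at once.

(i) Take $u'=B_1^Tx$ and divide $[0,1]^m$ into $J=N^m$ equal cubes. Let $\Psi_b$ be balanced steps on them, with $E=\mathbf R^d$. Lemma 2 applies with $\beta=c/N$ and no oscillating terms. Choose first $\varepsilon=\theta$, $N=\lceil(32n)^{1/m}\rceil$, and then $\varepsilon=\theta/\sqrt{32n}$, $N=1$.

(ii) Choose coordinates in which $d+1$ of the factors are functions of $u_1,\dots,u_d$ and $u_0=-(u_1+\dots+u_d)$. Let $N=\lceil n^{1/d^2}\rceil$ and $R=N^{d-1}$. For $s\in\{0,\dots,N-1\}^d$, put $E_s=\{u:\lfloor Nu_j\rfloor=s_j,\ 2\le j\le d\}$. Let $\psi_s$ be a balanced step for $E_s$ on $[s_1/N,(s_1+1)/N]$, and put $\Psi_s=\psi_s(u_1)\mathbf 1_{E_s}$.

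Let $z=(z_2,\dots,z_d)$ run over $\{0,\dots,N-1\}^{d-1}$, and let $\ell(z)$ be a bijection onto $\{1,\dots,R\}$. Given signs $\eta_{j,z}$ for $j\ne1$, put $\eta_{1,z}=\prod_{j\ne1}\eta_{j,z}$. Define
$$\begin{aligned}
G_0(w)&=Z^{-1}\sum_z\eta_{0,z}\,e^{\mathrm i\Lambda\ell(z)w},\\
G_1(w)&=Z^{-1}\sum_s\omega_s\psi_s(w)\,R^{-1/2}\sum_z\eta_{1,z}\,e^{-2\pi\mathrm iz\cdot s''/N}e^{\mathrm i\Lambda\ell(z)w},\\
G_j(w)&=Z^{-1}\mathbf 1_{[0,1)}(w)\sum_z\eta_{j,z}\,e^{2\pi\mathrm iz_j\lfloor Nw\rfloor/N}e^{\mathrm i\Lambda\ell(z)w},\qquad2\le j\le d .
\end{aligned}$$
Each $G_j$ is made of $O(N)$ trigonometric polynomials in $\Lambda w$. By (11) we can fix the signs $\eta_{j,z}$ so that $|G_j|\le1$ for all $j\ne1$ and all $\Lambda$. In $G_1(w)$ only one value of $s_1$ contributes. By Parseval's identity, the squared moduli of the coefficients of the $\omega_s$ in $ZG_1(w)$ sum to at most $R$. So (11) gives $|G_1|\le1$ for all $\Lambda$, for at least $15/16$ of the vectors $\omega$.

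Expand $g_\Lambda=\prod_{j=0}^d(1+\theta\operatorname{Re}G_j(u_j))$. Each term has phase $\Lambda\sum_jr_ju_j$ with integers $r_j$, and this linear form vanishes only if all the $r_j$ are equal. Apart from the constant 1, the non-oscillating terms therefore take the same $z$ from every $G_j$, or from every $\overline{G_j}$. Summing over $z$ selects $s_j=\lfloor Nu_j\rfloor$ for $j\ge2$. This gives (b) with
$$\varepsilon=2(\theta/2)^{d+1}Z^{-d-1}R^{1/2}=c\,N^{-d(d-1)/2}(\log n)^{-(d+1)/2}.$$
Here $J=N^d$, and $n\varepsilon^2\le J/32$ for large $n$. Each $\Psi_s$ equals $1$ or $-1$ on half of a cube of side $1/N$ in a fixed bounded region, so we may take $\beta=c/N$. Lemma 2 gives (ii).

(iii) Take $u=(B_k^Tx,x'')$ and $q=d(d-m)+1<k$. For $j\le q$, write the first coordinate of $B_j^Tx$ as $a_j\cdot u$. The $a_j$ are obtained from the first columns of the $B_j$ by an invertible matrix with entries in $\mathbf Q(B_k)$. Their entries are therefore algebraically independent. Apply Lemma 3 with $N=\lceil n^{1/(2d-m)}\rceil$.

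Choose $w_0$ such that $|a_j\cdot u|\le w_0$ on $[-1,2]^d$ for all $j\le q$. For $s\in\mathcal S$ put
$$E_s=\{u:\ \xi(Nu)=\xi(s),\ |a_j\cdot u|\le w_0\text{ for }1\le j\le q\}.$$
These sets are disjoint, and $E_s$ contains the cube $N^{-1}(s+[-\delta,\delta]^d)$. Let $\psi_s$ be a balanced step for $E_s$ on $N^{-1}(s'+[-\delta,\delta]^m)$, and put $\Psi_s=\psi_s(u')\mathbf 1_{E_s}$. We have $J=|\mathcal S|\ge cN^d$, and again we may take $\beta=c/N$.

To exclude unwanted non-oscillating terms we shift the frequencies. Put $a_0=(-1,0,\dots,0)^T$. Any $d$ of $a_0,\dots,a_q$ are linearly independent. We claim that there is $\rho\in\mathbf R^{q+1}$ with
$$\sum_{j=0}^q\rho_ja_j=0,\qquad\sum_{j=0}^q\sigma_j\rho_ja_j\ne0\quad\text{for every nonconstant }\sigma\in\{-1,0,1\}^{q+1}. \tag{12}$$
Given $\sigma$, pick $d+1$ indices on which it is nonconstant. The linear relation $\rho$ supported on them is unique up to scale and is nonzero at each of them. Hence $(\sigma_j\rho_j)$ is not a relation. So each $\sigma$ excludes only a proper subspace of the space of relations, and the claim follows.

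Define
$$\begin{aligned}
G_j(w)&=\mathbf 1\{|w|\le w_0\}\exp\{\mathrm i\Lambda(\lambda_j(Nw)+\rho_j)w\},\qquad1\le j\le q,\\
G_0(u')&=Z^{-1}\sum_{s\in\mathcal S}\omega_s\psi_s(u')\exp\{\mathrm i\Lambda(\rho_0a_0-\xi(s))\cdot u\}.
\end{aligned}$$
The function $G_0$ depends only on $u'=B_k^Tx$, because $a_0$ and $\xi(s)$ lie in $\mathbf R^m\times\{0\}$.

On each half-cube in $\mathbf R^m$, at most $R=(N+1)^{d-m}$ terms of $G_0$ are nonzero. By the form of the $\lambda_j$, the phase $\Lambda\xi(s)\cdot u$ is a combination of a bounded number of real quantities not depending on $s$, with integer coefficients of size $O(N)$. So (11) applies. For at least $15/16$ of the vectors $\omega$, we have $|G_0|\le1$ for all $\Lambda$.

Expand
$$g_\Lambda=(1+\theta\operatorname{Re}G_0(u'))\prod_{j=1}^q(1+\theta\operatorname{Re}G_j(a_j\cdot u)).$$
Only finitely many frequency vectors occur, since $\lambda_j(Nw)$ takes finitely many values for $|w|\le w_0$. Let $\sigma_j$ be $0$, $1$ or $-1$ according as a term takes $1$, $G_j$ or $\overline{G_j}$ from the $j$th factor. The frequency vector of the term is $\sum_j\sigma_j\rho_ja_j$ plus an element of a finite set that does not depend on $\rho$. Multiply $\rho$ by a sufficiently large number. By (12), the frequency is then nonzero for every nonconstant $\sigma$.

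For $\sigma\equiv\pm1$ the frequency is $\pm(\xi(Nu)-\xi(s))$, so the non-oscillating terms are exactly those with $u\in E_s$. This gives (b) with
$$\varepsilon=2(\theta/2)^{q+1}Z^{-1}\asymp N^{-(d-m)/2}(\log n)^{-1/2}.$$
By the choice of $N$, $n\varepsilon^2\le J/32$ for large $n$. Lemma 2 gives $R_n(\mathbf B)\ge c\varepsilon/N$, which is (iii). ∎

Almost every $\mathbf B$ has algebraically independent entries and satisfies Assumption 2. Theorems 2 and 3 therefore give our main result.

**Theorem 4** *Fix $d\ge2$, $1\le m<d$, $k\ge1$ and $L>1$. For Lebesgue-almost every $\mathbf B$ we have $R_n(\mathbf B)=n^{-\alpha+o(1)}$, where*
$$\alpha=\begin{cases}
1/2,&m=1,\ k\le d,\\[2pt]
(d^2-d+2)/(2d^2),&m=1,\ k=d+1,\\[2pt]
(d-m+2)/(4d-2m),&m\le3,\ k\ge d(d-m)+2,\\[2pt]
1/m,&m\ge4,\ k\ge1 .
\end{cases}$$
*In each of these cases the aggregate $\tilde p$ attains the exponent $\alpha$ without knowledge of $k$, $m$ or $\mathbf B$. For $m=1$, any $k\ge d+1$ and almost every $\mathbf B$,*
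$$n^{-\alpha_*-o(1)}\le R_n(\mathbf B)\le n^{-(d+1)/(4d-2)+o(1)}.$$

**Remark 3.** Theorem 4 leaves the exact exponent open for $m=1$ with $d+1<k<d^2-d+2$, and for $m=2,3$ with few factors. The terms $o(1)$ may depend on $\mathbf B$. Both bounds for large $k$ use arithmetic properties of the directions. For instance, in the example before Lemma 3, the function $[\vartheta v_2]-\vartheta[v_2]$ takes only finitely many values when $\vartheta$ is rational. We do not know whether rational directions in general position admit a faster rate than generic ones. Finally, $\tilde p$ searches over nets, and we make no claim of computational efficiency.
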